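# Convergence of the Multipliers in a Lagrangian Barrier Algorithm for Convex Optimization without Nondegeneracy Assumptions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the Lagrangian barrier method in which each constraint is shifted in proportion to a positive power of its multiplier estimate. The problem is convex, the penalty parameter is fixed at any positive value, and the subproblem errors decay sufficiently fast. We prove that the whole sequence of multiplier estimates converges if and only if the dual problem has a solution. In that case the dual error is $o(1/k)$ and every primal limit point is optimal. No uniqueness, strict complementarity or second-order condition is needed. The result also covers the exponential method of multipliers with penalty weights inversely proportional to the multipliers. The usual proof by a decreasing distance is not available for these methods. We replace it by a new inequality for finite sequences of points in Euclidean space.

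**Keywords:** Convex optimization, barrier methods, multiplier methods, degeneracy, convergence theory.

## 1 Introduction

We are concerned with the problem

$$\text{minimize } f(x)\quad\text{subject to}\quad c_i(x)\ge 0\ \ (1\le i\le m),\qquad x\in\mathcal B, \tag{1.1}$$

under the following assumption.

**AS1:** The set $\mathcal B\subseteq\Re^n$ is nonempty, closed and convex. On $\mathcal B$, the function $f$ is convex, each $c_i$ is concave, and all are finite and continuous.

Typically $\mathcal B$ is given by simple bounds. The Lagrangian barrier method of Conn, Gould and Toint (1997) minimizes

$$\Psi(x,\lambda,s)=f(x)-\sum_{i=1}^m\lambda_is_i\,\psi\big(c_i(x)/s_i\big) \tag{1.2}$$

over $\mathcal B$, with the *kernel* $\psi(t)=\log(1+t)$ and the *shifts*

$$s_i=\mu\lambda_i^{\alpha},\qquad \mu>0,\quad \alpha>0. \tag{1.3}$$

It then replaces $\lambda_i$ by $\lambda_i\psi'(c_i(x)/s_i)$. We ask whether these multiplier estimates converge when the problem is degenerate and the penalty parameter $\mu$ is not driven to zero.

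### 1.1 Background

For the quadratic augmented Lagrangian, the answer is due to Rockafellar (1976). The method is a proximal point iteration on the dual problem. With exact minimization, the distance to each dual solution never increases, a property called Fejér monotonicity. The multipliers therefore converge for any fixed penalty parameter, provided that a dual solution exists.

The same reasoning applies to constant shifts, $\alpha=0$, if the Kullback–Leibler divergence is used as the distance. This covers the modified barrier method of Polyak (1992) and the exponential method of multipliers; see Tseng and Bertsekas (1993), Iusem, Svaiter and Teboulle (1994), and Polyak and Teboulle (1997).

Shifts with $\alpha>0$ are attractive because they send the multipliers of inactive constraints to zero superlinearly. Conn *et al.* (1997) proved this for $0<\alpha\le1$ without convexity. Their proof that the whole multiplier sequence converges assumes a single primal limit point and linearly independent active constraint gradients. To keep $\mu$ away from zero they also use a second-order condition and, if $\alpha<1$, strict complementarity.

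Multiplier-dependent shifts have also been studied for convex problems. Tseng and Bertsekas (1993) proposed $\alpha=1$ for the exponential kernel, but did not prove convergence for that rule. Ben-Tal and Zibulevsky (1997) and Silva, Eckstein and Humes (2001) established optimality of limit points for related classes of methods. Auslender, Teboulle and Ben-Tiba (1999) obtained convergence of the whole sequence for $\alpha=1$ by adding a quadratic term to the dual proximal distance. This restores Fejér monotonicity, but the resulting function is no longer a barrier. To our knowledge, convergence for the unmodified logarithmic and exponential kernels has remained open.

### 1.2 Motivation

The function (1.2) was designed to do for inequalities what the augmented Lagrangian does for equalities. Conn *et al.* (1997) also hoped that it would cope well with degeneracy. The following results support both aims for convex problems.

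1. For every $\alpha>0$ and every fixed $\mu>0$, with sufficiently accurate minimization, the multipliers converge if and only if the dual problem has a solution (Theorem 4.7). This is the counterpart of Rockafellar's theorem.

2. When they converge, the dual error is $o(1/k)$, and averaged primal iterates have error $O(1/k)$ in objective and feasibility (Theorem 5.1).

3. If $\alpha=1$, the minimization is exact and the dual solution set is nonempty and bounded, then the multipliers trace a path of finite length. Each constraint may then have its own varying penalty parameter, as long as their ratios stay bounded (Theorem 5.2).

All three rest on a geometric inequality (Theorem 4.3). Take any finite path, and add up the distances from each point to the convex hull of the later points. The sum is at most an arbitrarily small fraction of the length of the path, plus a multiple of its diameter.

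The idea of measuring progress by averaging the support function of this hull comes from the work of Manselli and Pucci (1991) and Daniilidis *et al.* (2015) on self-contracted curves. Extensions are given by Stepanov and Teplitskaya (2017) and Daniilidis, Deville and Durand-Cartagena (2019). Those results impose a contraction or cone condition along the whole path. Our inequality has no such hypothesis, which matters because the multipliers can jump.

### 1.3 Outline

Section 2 fixes notation and Section 3 states the algorithm. Convergence is proved in Section 4 and rates in Section 5. Section 6 gives a further consequence and describes the limits of the analysis. The longer proofs are in two appendices.

## 2 Notation

### 2.1 The dual problem

Let $\ell(x,\lambda)=f(x)-\lambda^Tc(x)$ and $d(\lambda)=\inf_{x\in\mathcal B}\ell(x,\lambda)$ for $\lambda\ge0$. The function $d$ is concave and upper semicontinuous. We write $d_*$ for its supremum and $\Lambda_*$ for its set of maximizers. If $\Lambda_*$ is nonempty and bounded, then so is every nonempty set $\{d\ge\text{constant}\}$. This happens when (1.1) has a finite value and satisfies Slater's condition.

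### 2.2 Kernels

We fix $\alpha>0$ and put $p=1+\alpha$.

**AS2:** The kernel $\psi$ is concave and continuously differentiable on $(t_-,\infty)$, where $-\infty\le t_-<0$. It satisfies $\psi'(t)=1-t+O(t^2)$ as $t\to0$, and throughout its domain

$$\psi'(t)>0,\qquad \psi'(t)^\alpha\ge1-\alpha t,\qquad \sup_t\,t\psi'(t)<\infty. \tag{2.1}$$

The kernels $\log(1+t)$, $1-e^{-t}$ and $2t/(2+t)$ all have $\psi'(t)\ge e^{-t}$, and satisfy AS2 for every $\alpha>0$.

Under AS2, $t$ and $1-\psi'(t)$ have the same sign, and $\psi'(t)$ is bounded away from $1$ whenever $t$ is bounded away from $0$. It follows that, for some $a_0>0$,

$$t\psi'(t)\le a_0\big(1-\psi'(t)\big)\quad\text{for all }t\ge0. \tag{2.2}$$

### 2.3 Distances

The norm $\|\cdot\|$ is Euclidean. For scalars $z,\lambda\ge0$, define

$$\xi(\lambda)=\lambda^{p/2},\qquad b(z,\lambda)=\frac{z^p}{\alpha p}+\frac{\lambda^p}{p}-\frac{z\lambda^\alpha}{\alpha}.$$

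For vectors, $\xi$ acts component-wise and $B(z,\lambda)=\sum_ib(z_i,\lambda_i)$. The constants $a_0,\dots,a_4$ depend only on $m$, $\alpha$ and $\psi$.

## 3 The algorithm

### 3.1 Statement of the algorithm

**Algorithm 3.1**

**step 0 : [Initialization]** Choose $\lambda_0>0$ and set $k=0$.

**step 1 : [Inner iteration]** Given $\mu_k>0$ and $\omega_k\ge0$, put $s_{k,i}=\mu_k\lambda_{k,i}^\alpha$. Approximately minimize $\Psi(\cdot,\lambda_k,s_k)$ to find $x_k\in\mathcal B$ with $t_{k,i}=c_i(x_k)/s_{k,i}>t_-$, such that the vector

$$\lambda_{k+1,i}=\lambda_{k,i}\,\psi'(t_{k,i}) \tag{3.1}$$

satisfies

$$\ell(x_k,\lambda_{k+1})\le d(\lambda_{k+1})+\omega_k. \tag{3.2}$$

**step 2 : [Update]** Accept $\lambda_{k+1}$, increase $k$ by one and return to step 1.

**end of Algorithm 3.1**

Unlike the algorithm of Conn *et al.* (1997), this one updates the multipliers at every iteration and has no test that forces $\mu_k$ down. We write $c_k=c(x_k)$ and $\xi_k=\xi(\lambda_k)$.

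**AS3:** Step 1 is completed for every $k$, the parameters $\mu_k$ are bounded above, and

$$S=\sum_k\sqrt{\eta_k}<\infty,\qquad\text{where}\quad\eta_k=\mu_k^{-1}\sum_{j\ge k}\omega_j.$$

For a fixed penalty parameter, $\omega_k=O(k^{-4})$ gives $S<\infty$.

### 3.2 The inner iteration

An exact minimizer $x_k$ of $\Psi$ satisfies (3.2) with $\omega_k=0$. To see this, take $x\in\mathcal B$ and bound $f$ and $c$ on the segment from $x_k$ to $x$ by their linear interpolants. Differentiating the resulting upper bound on $\Psi$ at $x_k$ gives $\ell(x,\lambda_{k+1})\ge\ell(x_k,\lambda_{k+1})$. For the three kernels above, a minimizer exists whenever $\mathcal B$ is bounded and (1.1) is feasible.

For differentiable data, (3.2) follows from the test $\sup_{x\in\mathcal B}\nabla_x\Psi(x_k,\lambda_k,s_k)^T(x_k-x)\le\omega_k$.

### 3.3 Why there is no decreasing distance

Take the logarithmic kernel, exact minimization, $\mathcal B=\Re$, and

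$$f(x)=x+\tfrac12x^2,\qquad c_1(x)=x,\qquad c_2(x)=-\tfrac12x^2.$$

Then $\Lambda_*=\{1\}\times[0,\infty)$. Start from $\lambda_0=(1+\delta,\tau)$, with $\delta>0$ fixed, and let $\tau\to0$. The second barrier term forces $x_0\to0$, so $\lambda_{1,1}\to1+\delta$. Stationarity gives $(1+\lambda_{1,2})x_0=\lambda_{1,1}-1$, and hence $\lambda_{1,2}\to\infty$.

Thus one iteration can go arbitrarily far from a start arbitrarily close to the solution $(1,0)$. No function that is bounded near this solution and has bounded level sets can be nonincreasing along all runs. Such jumps can occur whenever a multiplier has become very small, and $\alpha>0$ encourages small multipliers. We must show that their total effect is finite.

## 4 Global convergence analysis

AS1–AS3 hold throughout this section. Define

$$W_k(z)=\mu_k^{-1}c_k^T(z-\lambda_{k+1})=\sum_i\lambda_{k,i}^\alpha t_{k,i}(z_i-\lambda_{k+1,i}),$$

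and let $K_k$ be the convex hull of $\Lambda_*\cup\{\lambda_j: j\ge k\}$.

**Lemma 4.1** *For all $k$ and all $z\ge0$,*

$$\mu_kW_k(z)\le d(\lambda_{k+1})-d(z)+\omega_k. \tag{4.1}$$

*Moreover, $d(\lambda_k)\le d(\lambda_{k+1})+\omega_k$, and*

$$W_k(z)\le\eta_k\quad\text{for all }z\in K_{k+1}. \tag{4.2}$$

**Proof.** We have $d(z)\le\ell(x_k,z)=\ell(x_k,\lambda_{k+1})-\mu_kW_k(z)$, so (3.2) gives (4.1). Every term of $W_k(\lambda_k)$ is nonnegative, which gives the second assertion. Together these yield (4.2) for $z\in\Lambda_*$ and for $z=\lambda_j$ with $j>k$. The general case follows because $W_k$ is affine. ∎

The next lemma concerns a single component.

**Lemma 4.2** *There are $a_1\ge1$ and $a_2>0$ with the following properties. Let $\lambda>0$, $z\ge0$ and $t>t_-$, and put $\lambda^+=\lambda\psi'(t)$ and $w=\lambda^\alpha t(z-\lambda^+)$. Then*

*(i) $a_1^{-1}(\xi(z)-\xi(\lambda))^2\le b(z,\lambda)\le a_1(\xi(z)-\xi(\lambda))^2$;*

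*(ii) $w\ge b(z,\lambda^+)-b(z,\lambda)-a_1(\xi(\lambda^+)-\xi(\lambda))^2$;*

*(iii) $w\ge b(z,\lambda^+)-b(z,\lambda)$ if both $z/\lambda$ and $\lambda^+/\lambda$ are within $a_2$ of $1$;*

*(iv) if $\lambda$ and $z$ lie in a closed interval and $\tilde\lambda$ is the projection of $\lambda^+$ on it, then $\tilde\lambda=\lambda\psi'(\tilde t)$ for some $\tilde t$, and $w\ge\lambda^\alpha\tilde t(z-\tilde\lambda)$.*

**Proof.** See Appendix B.1.

Summing (ii) over the components gives

$$B(z,\lambda_{k+1})\le B(z,\lambda_k)+W_k(z)+a_1\|\xi_{k+1}-\xi_k\|^2. \tag{4.3}$$

Our task is to show that the last term is summable. The main tool is the following inequality.

**Theorem 4.3** *For each $m$ there is an exponent $q$ with the following property. Let $y_0,\dots,y_N$ be any points of $\Re^m$, and let $0<\kappa\le1$. Then*

$$\sum_{k=0}^{N-1}\operatorname{dist}\big(y_k,\operatorname{conv}\{y_{k+1},\dots,y_N\}\big)\le\kappa\sum_{k=0}^{N-1}\|y_{k+1}-y_k\|+\Big(\frac2\kappa\Big)^{q}\max_{j,k}\|y_j-y_k\|.$$

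**Proof.** See Appendix A.

To jump repeatedly, a bounded multiplier must also come down. We show that, in doing so, the iterates pass through a point well outside the hull of their future.

Let $I=[a,e)$ be an interval of iteration indices. We call $I$ a *$\delta$-fall* if $\xi_{a,i}-\xi_{e,i}\ge\delta$ for some $i$. We put $\eta(I)=\sum_{k\in I}\eta_k$. The numbers $|\xi_{k+1,i}-\xi_{k,i}|$, for $k\in I$ and $1\le i\le m$, are the *increments* in $I$. We write $Q(I,r)$ for the sum of the squares of those increments that do not exceed $r$.

**Lemma 4.4** *There is $a_3\in(0,1)$ with the following property. Suppose that $r_1,\dots,r_{m+1}$ are positive, that $I=[a,e)$ is an $r_1$-fall, and that*

$$r_{j+1}\le a_3r_j,\qquad\eta(I)+Q(I,r_{j+1})\le a_3r_j^2\qquad(1\le j\le m). \tag{4.4}$$

*Then there is $k\in I$ such that $\|\xi(z)-\xi_k\|_\infty>r_{m+1}$ for all $z\in K_e$.*

**Proof.** See Appendix B.2.

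Theorem 4.3 limits the number of such points, and hence the number of falls. This leads to the key estimate.

**Lemma 4.5** *Let $D_N=\max\{S,\|\xi_0\|_\infty,\dots,\|\xi_N\|_\infty\}$. There is a constant $a_4$ such that*

$$Q([0,N),r)\le a_4\,r^{1/2}D_N^{3/2}\quad\text{for all }N\text{ and all }r>0.$$

**Proof.** See Appendix B.3.

**Lemma 4.6** *Suppose that $\Lambda_*$ is nonempty, and that either $\Lambda_*$ is bounded or $\inf_k\mu_k>0$. Then $\{\lambda_k\}$ is bounded.*

**Proof.** See Appendix B.4.

We can now prove the main result.

**Theorem 4.7** *Suppose that AS1–AS3 hold and that $\Lambda_*$ is nonempty. Suppose also that either $\inf_k\mu_k>0$ or $\Lambda_*$ is bounded. Then*

*(i) $\sum_k\|\xi_{k+1}-\xi_k\|^2<\infty$, and $\lambda_k$ converges to a point $\lambda_*\in\Lambda_*$;*

*(ii) $f(x_k)\to d_*$, and $\liminf_k c_i(x_k)\ge0$ for each $i$;*

*(iii) every limit point of $\{x_k\}$ solves (1.1), with Lagrange multiplier $\lambda_*$.*

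*If AS1–AS3 hold and $\Lambda_*$ is empty, then $\{\lambda_k\}$ is unbounded.*

**Proof.** By Lemma 4.6, it suffices to show that boundedness of $\{\lambda_k\}$ implies (i)–(iii). This also proves the last assertion.

Lemma 4.5, with $r=\sup_ND_N$, gives the summability in (i). Let $\lambda_*$ be a limit point of $\{\lambda_k\}$. It lies in the closure of every $K_{k+1}$, so $W_k(\lambda_*)\le\eta_k$. By (4.3), the increases of $B(\lambda_*,\lambda_k)$ are summable, and so this sequence converges. Its limit is zero along a subsequence. Lemma 4.2(i) then gives $\lambda_k\to\lambda_*$.

From (2.1) and (2.2),

$$c_{k,i}\ge-\frac{\mu_k}{\alpha}\big(\lambda_{k+1,i}^\alpha-\lambda_{k,i}^\alpha\big),\qquad \lambda_{k+1,i}c_{k,i}\le a_0\mu_k\lambda_{k,i}^\alpha|\lambda_{k,i}-\lambda_{k+1,i}|. \tag{4.5}$$

Hence $\liminf_k c_{k,i}\ge0$ and $\lambda_{k+1}^Tc_k\to0$. For each $z\ge0$, (4.1) and upper semicontinuity now give

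$$d(z)\le\liminf_k d(\lambda_k)\le\limsup_k d(\lambda_k)\le d(\lambda_*).$$

So $\lambda_*\in\Lambda_*$ and $d(\lambda_k)\to d_*$. By (3.2), $f(x_k)\to d_*$. Any limit point of $\{x_k\}$ is therefore feasible with value $d_*$, and (iii) follows from weak duality. ∎

## 5 Asymptotic convergence analysis

**Theorem 5.1** *Under the assumptions that give (i)–(iii) of Theorem 4.7, $d_*-d(\lambda_N)=o(1/N)$. Furthermore, the averages*

$$\bar x_N=\sum_{k<N}\mu_k^{-1}x_k\Big/\sum_{k<N}\mu_k^{-1}$$

*satisfy $c_i(\bar x_N)\ge-O(1/N)$ and $|f(\bar x_N)-d_*|=O(1/N)$.*

**Proof.** Put $e_k=d_*-d(\lambda_k)$ and $\bar\mu=\sup_k\mu_k$. Summing (4.3) with $z=\lambda_*$ and using (4.1) gives $\sum_ke_{k+1}/\mu_k<\infty$. By Lemma 4.1, $e_N\le e_{k+1}+\mu_k\eta_k$ for $k<N$. Therefore

$$\lfloor N/2\rfloor\,e_N\le\bar\mu\sum_{N/2\le k<N}\big(e_{k+1}/\mu_k+\eta_k\big)\to0.$$

The bound on $c_i(\bar x_N)$ follows from concavity, on dividing the first inequality of (4.5) by $\mu_k$ and summing. It implies that $f(\bar x_N)\ge d_*+\lambda_*^Tc(\bar x_N)\ge d_*-O(1/N)$.

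Finally, (3.2) gives $(f(x_k)-d_*)/\mu_k\le\eta_k-W_k(0)$. The partial sums of the right-hand side are bounded above, by (4.3) with $z=0$. Convexity of $f$ completes the proof. ∎

For $\alpha=1$, Theorem 4.3 applies directly to the iterates and gives more.

**Theorem 5.2** *Suppose that AS1 and AS2 hold with $\alpha=1$, and that $\Lambda_*$ is nonempty and bounded. Suppose that Algorithm 3.1 is executed with $\omega_k=0$ and shifts $s_{k,i}=\mu_{k,i}\lambda_{k,i}$, where $0<\mu_{k,i}\le R\mu_{k,j}$ for a fixed $R$ and all $i,j,k$. Then*

$$\sum_k\|\lambda_{k+1}-\lambda_k\|<\infty.$$

**Proof.** As in Lemma 4.1, $d(\lambda_k)$ is nondecreasing, so the iterates are bounded. Also $c_k^T(z-\lambda_{k+1})\le0$ for $z\in K_{k+1}$.

Fix $k$, drop it from the notation, and put $\Delta=\lambda_k-\lambda_{k+1}$ and $A=1+a_0$. Define

$$\tilde c_i=\min\{c_i,A\mu_i\Delta_i\}\ \text{ if }\Delta_i>0,\qquad \tilde c_i=c_i\ \text{ otherwise}.$$

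By (2.1), $c_i\ge\mu_i\Delta_i$. Hence $\tilde c_i$ has the sign of $\Delta_i$ and $|\tilde c_i|\le A\mu_i|\Delta_i|$. Also $\tilde c_i\ge\mu_i\Delta_i$ when $\Delta_i>0$. For $z_i\ge0$ we claim that

$$c_i(z_i-\lambda_{k+1,i})\ge\tilde c_i(z_i-\lambda_{k,i})+\tilde c_i\Delta_i/A.$$

This is clear if $\tilde c_i=c_i$. Otherwise it follows from $c_iz_i\ge\tilde c_iz_i$, the bound $c_i\lambda_{k+1,i}\le a_0\mu_i\lambda_{k,i}\Delta_i$ given by (2.2), and $\lambda_{k,i}\ge\Delta_i$.

Summing over $i$ gives $\tilde c^T(\lambda_k-z)\ge\|\tilde c\|^2/(A^2\max_i\mu_i)$ for $z\in K_{k+1}$. Thus

$$\operatorname{dist}(\lambda_k,K_{k+1})\ge\|(\lambda_k-\lambda_{k+1})_+\|/(A^2R).$$

The total increase of each component is at most its total decrease plus its final value. So the length $L_N$ of the path up to $\lambda_N$ satisfies

$$L_N\le\|\lambda_N\|_1+2\sqrt m\,A^2R\sum_{k<N}\operatorname{dist}(\lambda_k,K_{k+1}).$$

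Theorem 4.3, with $\kappa=1/(4\sqrt mA^2R)$, now bounds $L_N$ independently of $N$. ∎

## 6 Further comments

### 6.1 Variable metrics

Convergence proofs for variable metric proximal methods usually restrict how the metric changes between iterations (see, for example, Combettes and Vũ, 2013). For convex minimization with a bounded solution set, Theorem 4.3 removes that restriction.

**Corollary 6.1** *Let $g$ be a closed proper convex function on $\Re^m$ with a nonempty bounded set of minimizers. Let $M_k$ be any symmetric positive definite matrices with condition numbers at most $R$. Then the sequence*

$$y_{k+1}=\arg\min_y\big\{g(y)+\tfrac12(y-y_k)^TM_k(y-y_k)\big\}$$

*has finite length.*

**Proof.** The values $g(y_k)$ are nonincreasing, so the sequence is bounded. The vector $v=M_k(y_k-y_{k+1})$ is a subgradient at $y_{k+1}$, so $v^T(y_j-y_{k+1})\le0$ for $j>k$. The distance from $y_k$ to the hull of the later points is therefore at least $\|y_k-y_{k+1}\|/R$. Apply Theorem 4.3 with $\kappa=1/(2R)$. ∎

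### 6.2 Final comments

Convexity is used throughout, so our results complement the nonconvex theory of Conn *et al.* (1997) and do not replace it. We have not shown that $\{x_k\}$ converges when (1.1) has several solutions. Our constants grow very rapidly with $m$, and we do not know whether the rates in Theorem 5.1 hold with constants of moderate size.

## Appendix

## A Proof of Theorem 4.3

The notation of this appendix is local to it. Reverse the order of the points, and put

$$h_t(\theta)=\max_{s\le t}\theta^Ty_s,\qquad\delta_t=\operatorname{dist}\big(y_t,\operatorname{conv}\{y_0,\dots,y_{t-1}\}\big).$$

For $t\ge1$ choose $n_t$ with $\|n_t\|\le1$ and $n_t^Ty_t-h_{t-1}(n_t)=\delta_t$, taking $n_t=0$ if $\delta_t=0$. For an interval $I=(a,e]$ of indices, define

$$\delta(I)=\sum_{t\in I}\delta_t,\qquad L(I)=\sum_{t\in I}\|y_t-y_{t-1}\|,\qquad \mathcal N(I)=\operatorname{conv}\{n_t:t\in I\},$$

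$$G(I)=\max_{\theta\in\mathcal N(I)}\big[h_e(\theta)-h_a(\theta)\big].$$

Then $\delta(I)\le L(I)$. Also $G(I)$ is nonnegative, is monotone under inclusion, and is at most the diameter of the points. Since $h_a$ is convex and $h_a(n_t)\le n_t^Ty_t$ for $t\in I$,

$$\theta^Ty_s-h_a(\theta)\ge-L(I)\quad\text{for }\theta\in\mathcal N(I),\ s\in I. \tag{A.1}$$

The theorem is the case $j=m$ of the following statement.

**Claim.** *For $0\le j\le m$ and $0<\kappa\le1$ there are $\epsilon_j(\kappa),\gamma_j(\kappa)\in(0,1]$, each at least a fixed power of $\kappa/2$, with the following property. If $\mathcal N(I)$ lies within $\epsilon_j$ of a $j$-dimensional affine subspace, then*

$$G(I)\ge\gamma_j\big(\delta(I)-\kappa L(I)\big).$$

For $j=0$, take $\epsilon_0=\kappa/2$, $\gamma_0=1$ and $\theta=n_{a+1}$. We have $\|\theta-n_t\|\le\kappa$ and $n_t^T(y_t-y_{t-1})\ge\delta_t$. Hence

$$G(I)\ge\theta^Ty_e-h_a(\theta)=\delta_{a+1}+\sum_{t=a+2}^e\theta^T(y_t-y_{t-1})\ge\delta(I)-\kappa L(I).$$

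Now assume the claim for $j-1$. Put $\epsilon=\epsilon_{j-1}(\kappa/4)$ and $\gamma=\gamma_{j-1}(\kappa/4)$, and define

$$\beta=\frac{\gamma\kappa}8,\qquad\nu=\frac{\beta}{2\,j!}\Big(\frac{\beta\epsilon}{16}\Big)^j,\qquad\epsilon_j=\min\Big\{\frac\epsilon2,\frac{\kappa\nu}4\Big\},\qquad\frac1{\gamma_j}=\frac1\nu+\frac1\gamma.$$

These have the required dependence on $\kappa$. Let $\mathcal N(I)$ lie within $\epsilon_j$ of a $j$-dimensional affine subspace, and let $\pi$ be the orthogonal projection on that subspace.

*Splitting the interval.* Call an interval *thin* if its set $\mathcal N$ lies within $\epsilon$ of a $(j-1)$-dimensional affine subspace. Single indices are thin. Working from the left, cut $I$ into shortest intervals that are not thin, called *blocks*, and a thin remainder, which may be empty.

A block $J$ is a thin interval followed by a single index. Applying the induction hypothesis to both parts gives

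$$G(J)\ge\tfrac12\gamma\big(\delta(J)-\kappa L(J)/4\big).$$

Call $J$ *good* if $\delta(J)>\kappa L(J)/2$. A good block has $G(J)\ge\beta L(J)>0$. Applying the induction hypothesis to the remainder, we obtain

$$\delta(I)\le\sum_{J\text{ good}}L(J)+\tfrac12\kappa L(I)+G(I)/\gamma. \tag{A.2}$$

*A good block advances in many directions.* Let $J=(a',e']$ be good. There are $\theta_0\in\mathcal N(J)$ and $s\in J$ with $\theta_0^Ty_s-h_{a'}(\theta_0)\ge\beta L(J)$. By (A.1) and concavity in $\theta$,

$$\theta^Ty_s-h_{a'}(\theta)\ge\tfrac12\beta L(J)\quad\text{for all }\theta\in\mathcal N_J=(1-\tfrac\beta4)\theta_0+\tfrac\beta4\mathcal N(J). \tag{A.3}$$

Since $J$ is not thin, $\pi\mathcal N(J)$ is not within $\epsilon/2$ of any $(j-1)$-dimensional affine subspace. We can therefore pick $j+1$ of its points, each after the first at distance more than $\epsilon/2$ from the affine hull of its predecessors. It follows that

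$$\operatorname{vol}_j(\pi\mathcal N_J)\ge(\beta\epsilon/8)^j/j!. \tag{A.4}$$

*Averaging.* For $u\in\pi\mathcal N(I)$ and $a\le t\le e$, define

$$\phi_t(u)=\epsilon_jL((a,t])+\min\big\{h_t(\theta)+(u-\theta)^Ty_t:\ \theta\in\mathcal N(I),\ \pi\theta=u\big\}.$$

This function is convex in $u$. It is nondecreasing in $t$, because $h_t$ is and $\|u-\theta\|\le\epsilon_j$. Using the minimizer for $t=a$ as a candidate for $t=e$ gives

$$\phi_e(u)-\phi_a(u)\le G(I)+2\epsilon_jL(I). \tag{A.5}$$

The minimum in the definition of $\phi_t$ is at least $u^Ty_t$. So, for a good block $J$ and $u=\pi\theta$ with $\theta\in\mathcal N_J$, (A.3) gives

$$\phi_{e'}(u)-\phi_{a'}(u)\ge\theta^Ty_s-h_{a'}(\theta)+(u-\theta)^T(y_s-y_{a'})+\epsilon_jL((a',s])\ge\tfrac12\beta L(J).$$

Integrate over $\pi\mathcal N(I)$, whose volume is at most $2^j$, and sum over the good blocks. By (A.4) and (A.5),

$$\nu\sum_{J\text{ good}}L(J)\le G(I)+2\epsilon_jL(I).$$

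Substitution in (A.2) gives $\delta(I)\le G(I)/\gamma_j+\kappa L(I)$. ∎

## B Details of the other proofs from Section 4

### B.1 Proof of Lemma 4.2

The two functions compared in (i) are continuous and homogeneous of degree $p$ on the closed quadrant. Both are positive for $z\ne\lambda$, and both vanish to exactly second order at $z=\lambda>0$. This proves (i).

Put $\rho=\psi'(t)$. Direct calculation gives

$$b(z,\lambda^+)-b(z,\lambda)-w=\lambda^p\Big(u-\frac z\lambda v\Big),\qquad u=\frac{\rho^p-1}p+t\rho,\quad v=\frac{\rho^\alpha-1}\alpha+t.$$

By (2.1), $v\ge0$. As $t\to0$ we have $u=O(t^2)$, $v=O(t^2)$ and $u-v=-t^2/2+O(|t|^3)$. Since $\rho\to1$ forces $t\to0$, (iii) follows.

For (ii), we need $u\le a_1(\rho^{p/2}-1)^2$. This holds near $t=0$ by the expansions above. Away from $t=0$, it holds because $u$ is bounded above for $t>0$, and $u\le\rho^p/p$ for $t<0$.

In (iv), suppose that $\tilde\lambda\ne\lambda^+$. By continuity, $\tilde t$ can be chosen between $0$ and $t$. The numbers $t$, $\tilde t$, $z-\lambda^+$ and $z-\tilde\lambda$ are then all nonnegative or all nonpositive, and $|z-\tilde\lambda|\le|z-\lambda^+|$. ∎

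### B.2 Proof of Lemma 4.4

Choose $\theta\in(0,\tfrac12]$ so that $((1+\theta)/(1-\theta))^{2/p}\le1+a_2$. Then choose $a_3\in(0,\theta/2]$ so that

$$a_1a_3+5ma_1a_3^2<\theta^2/(4a_1). \tag{B.1}$$

Let $i_0$ be a component that falls by at least $r_1$. Say that $k\in I$ has *level* $j$, where $1\le j\le m$, if $\xi_{k,i_0}\ge\xi_{e,i_0}+r_j$ and at least $j$ components of $\xi_k$ are at least $r_j$. The index $a$ has level $1$. Let $j$ be the largest level that occurs, and let $k$ have this level. Call component $i$ *large* if $\xi_{k,i}\ge r_j$, and *small* otherwise.

Let $l>k$ be the first index at which some large component satisfies $|\xi_{l,i}-\xi_{k,i}|\ge\theta r_j$. Since $i_0$ is large, $l\le e$. For $k\le n<l$, every large component of $\xi_n$ exceeds $r_{j+1}$, and $\xi_{n,i_0}\ge\xi_{e,i_0}+r_{j+1}$. By the maximality of $j$, every small component of $\xi_n$ is then below $r_{j+1}$.

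Give each component a *window* in the coordinate $\xi$. For a large component it is $[\xi_{k,i}-\theta r_j,\ \xi_{k,i}+\theta r_j]$. For a small one it is $[0,2r_{j+1}]$.

Suppose that $z\in K_e$ and $\|\xi(z)-\xi_k\|_\infty\le r_{m+1}$. Then $z$ and $\lambda_k,\dots,\lambda_{l-1}$ lie in the windows. Let $\tilde\lambda$ be the component-wise projection of $\lambda_l$ on the windows. By Lemma 4.2(iv), we may bound $\sum_{n=k}^{l-1}W_n(z)$ from below as if the last step ended at $\tilde\lambda$.

Apply Lemma 4.2(iii) to the large components and Lemma 4.2(ii) to the small ones. The increments of the small components are below $r_{j+1}$, except the last, which is at most $2r_{j+1}$. With (4.2), this gives

$$\eta(I)\ge\sum_{n=k}^{l-1}W_n(z)\ge B(z,\tilde\lambda)-B(z,\lambda_k)-a_1Q(I,r_{j+1})-4ma_1r_{j+1}^2.$$

Some large component of $\tilde\lambda$ is at an end of its window, at distance at least $\theta r_j/2$ from $\xi(z_i)$. So Lemma 4.2(i) gives $B(z,\tilde\lambda)\ge\theta^2r_j^2/(4a_1)$. It also gives $B(z,\lambda_k)\le ma_1r_{j+1}^2$. These inequalities and (4.4) contradict (B.1). ∎

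### B.3 Proof of Lemma 4.5

Fix $N$. Measure $\xi$ in units of $D_N$ and $\eta$ in units of $D_N^2$; this does not affect Lemma 4.4. Then $\xi_k\in(0,1]^m$ for $k\le N$, and $S\le1$.

Let $\delta$ range over $1,\frac12,\frac14,\dots$, and let $n(\delta)\le N$ be the largest number of disjoint $\delta$-falls in $[0,N)$. Put

$$M=\max\big\{1,\ \max_\delta n(\delta)\delta^{3/2}\big\}.$$

We first bound the variation of the path in terms of $M$, and then bound $M$.

*Variation.* Follow one component of $\xi$ along an increasing sequence of indices with at most $s$ consecutive differences. Its variation is at most $1$ plus twice its total decrease. Decreases smaller than $\delta$ sum to at most $s\delta$. For each dyadic $\delta'\ge\delta$, at most $n(\delta')$ decreases lie in $[\delta',2\delta')$. Summing a geometric series, the variation is at most

$$2s\delta+17M\delta^{-1/2}. \tag{B.2}$$

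Suppose that $s$ increments of one component are at least $\delta$. Apply (B.2), at scale $\delta/8$, to their endpoints. This gives $s\delta\le s\delta/2+49M\delta^{-1/2}$, so $s\le100M\delta^{-3/2}$. Hence

$$Q([0,N),r)\le m\sum_{\delta\le r}(2\delta)^2\,100M\delta^{-3/2}\le1600\,mMr^{1/2}. \tag{B.3}$$

It remains to bound $M$ in terms of $m$, $\alpha$ and $\psi$.

*Many falls satisfy (4.4).* Define the constants

$$\sigma_1=1,\qquad \sigma_{j+1}=\Big(\frac{a_3\sigma_j^2}{12800\,m^2}\Big)^2,\qquad\sigma=\sigma_{m+1}.$$

We may assume that $M\ge4\sqrt{2/a_3}/\sigma_m$. Choose $\delta$ with $n=n(\delta)=M\delta^{-3/2}$, fix $n$ disjoint $\delta$-falls, and put $r_j=\sigma_j\delta$.

By (B.3), for each $j$ at most $n/(4m)$ of these falls have $Q(I,r_{j+1})>a_3r_j^2/2$. The numbers $\sqrt{\eta(I)}$ sum to at most $S\le1$. So at most $\sqrt{2/a_3}/(\sigma_m\delta)\le n/4$ falls have $\eta(I)>a_3r_m^2/2$.

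At least $n/2$ falls therefore satisfy (4.4). From each we select the iterate supplied by Lemma 4.4.

*Applying Theorem 4.3.* Classify the selected iterates by recording, for each $i$, whether $\xi_{k,i}<\sigma\delta$ and, if not, which interval $[2^l\sigma\delta,2^{l+1}\sigma\delta)$ contains $\xi_{k,i}$. There are at most

$$P=\big(2+\log_2(1/(\sigma\delta))\big)^m$$

classes. Some class has $s\ge n/(2P)$ members, and it corresponds to a box in $\lambda$-space.

Define a diagonal matrix $T$ as follows. If the box has $\xi(\lambda_i)<\sigma\delta$, put $T_{ii}=0$. Otherwise let $T_{ii}$ be the derivative of $\xi$ at the lower end of the $i$-th side. This derivative equals $(p/2)\xi^{1-2/p}$, and $|1-2/p|<1$. So, on each side of the second kind, differences of $\xi$ and of $T\lambda$ agree to within a factor $2$.

Let $\lambda_k$ be a member of the class, and let $z$ be a convex combination of later members. Then $z$ lies in the box, and $\|\xi(z)-\xi_k\|_\infty>\sigma\delta$ by Lemma 4.4. This difference cannot occur in a component with $T_{ii}=0$. Hence $\|Tz-T\lambda_k\|\ge\sigma\delta/2$.

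The images of the members under $T$ have diameter at most $2m$. By (B.2), the path through them has length at most $38mn\delta$. Theorem 4.3 gives

$$(s-1)\sigma\delta/2\le38\kappa mn\delta+2m(2/\kappa)^q.$$

With $\kappa=\sigma/(304mP)$, we obtain $n\sigma\delta/(8P)\le1+2m(2/\kappa)^q$. Consequently

$$M=n\delta^{3/2}\le\delta^{1/2}\,\frac{8P}{\sigma}\Big(1+2m\big(608mP/\sigma\big)^q\Big).$$

The right-hand side is $\delta^{1/2}$ times a factor that grows only like a power of $\log(2/\delta)$. It is therefore bounded on $(0,1]$ by a constant depending only on $m$, $\alpha$ and $\psi$. Restoring the units in (B.3) completes the proof. ∎

### B.4 Proof of Lemma 4.6

By Lemma 4.1, $d(\lambda_k)\ge d(\lambda_1)-\sum_j\omega_j>-\infty$ for $k\ge1$. This settles the case of bounded $\Lambda_*$. So let $\inf_k\mu_k>0$, fix $z_*\in\Lambda_*$, and suppose that $D_N\to\infty$. We use two facts.

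(a) *If $\lambda_{k_j}/\tau_j\to v$, with $k_j\ge1$ and $\tau_j\to\infty$, then $z_*+\tau v\in\Lambda_*$ for all $\tau\ge0$.*

Indeed, $(1-\tau/\tau_j)z_*+(\tau/\tau_j)\lambda_{k_j}$ tends to $z_*+\tau v$. By concavity, the value of $d$ at these points tends to $d_*$. Upper semicontinuity gives (a).

(b) *If $|\xi_{k+1,i}-\xi_{k,i}|\to\infty$ along a subsequence, then $\xi_{k,i}\to0$ along it.*

Write $t=t_{k,i}$ and $\rho=\psi'(t)$. By (4.1), the nonnegative terms $\lambda_{k,i}^pt(1-\rho)$ of $W_k(\lambda_k)$ are bounded. For $\rho\le2$, AS2 shows that $t(1-\rho)$ is at least a fixed positive multiple of $(\rho^{p/2}-1)^2$, so such increments are bounded. Hence eventually $\rho>2$. The same term is then at least a fixed positive multiple of $\lambda_{k,i}^\alpha\lambda_{k+1,i}$. Since $\lambda_{k+1,i}\to\infty$, (b) follows.

*The ratios $D_{k+1}/D_k$ are bounded by some $R\ge1$.* Otherwise, along a subsequence, $\|\xi_{k+1}\|_\infty/D_k\to\infty$ and $\lambda_{k+1}/\|\lambda_{k+1}\|\to v\ne0$. By (b), $\sum_iv_i\lambda_{k,i}^\alpha\to0$ along this subsequence. But (a) and (4.2), with $\tau\to\infty$, give $c_k^Tv\le0$ for every $k$. The first inequality of (4.5) uses only AS2, and it shows that the positive numbers $\sum_iv_i\lambda_{k,i}^\alpha$ are nondecreasing. This is a contradiction.

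*For some $\epsilon\in(0,1)$ and all large $N$, an increment in $[0,N)$ exceeds $\epsilon D_N$.* If there is no such increment, then (4.2), (4.3) and Lemmas 4.2(i) and 4.5 give

$$a_1^{-1}\big(D_N-\|\xi(z_*)\|_\infty\big)^2\le B(z_*,\lambda_0)+S^2+a_1a_4\epsilon^{1/2}D_N^2.$$

This fails for all large $N$ once $\epsilon$ is small enough.

*Conclusion.* Let $X$ be large. For $1\le j\le m+1$, let $N_j$ be the first index with $D_{N_j}\ge X(R/\epsilon)^j$, so that $D_{N_j}\le RX(R/\epsilon)^j$. Each interval $[0,N_j)$ contains an increment exceeding $RX(R/\epsilon)^{j-1}$. For $j>1$ this exceeds every increment in $[0,N_{j-1})$. We thus have $m+1$ increments larger than $X$, at different iterations.

Two of them occur in the same component. By (b), for large $X$ both are increases starting below $1$. Between them lies an $(X/2)$-fall $I\subset[0,N_{m+1})$.

Since $D_{N_{m+1}}/X$ is bounded, Lemma 4.5 gives $Q(I,\sigma X)\le C\sigma^{1/2}X^2$ for all $\sigma>0$, with $C$ independent of $X$. Also $\eta(I)\le S^2$. We can therefore choose $\sigma_1=\frac12,\sigma_2,\dots,\sigma_{m+1}$ successively, independently of $X$, so that $r_j=\sigma_jX$ satisfies (4.4) for all large $X$. Lemma 4.4 gives an index $k=k(X)\in I$ with

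$$\|\xi(z)-\xi_k\|_\infty>\sigma_{m+1}X\quad\text{for all }z\in\Lambda_*. \tag{B.4}$$

The vectors $\lambda_{k(X)}/X^{2/p}$ are bounded, so they converge to some $v$ along a sequence $X\to\infty$. By (a), $z=z_*+X^{2/p}v$ belongs to $\Lambda_*$. Both $\xi(z)/X$ and $\xi_{k(X)}/X$ tend to $\xi(v)$, which contradicts (B.4). ∎

## References

A. Auslender, M. Teboulle and S. Ben-Tiba. Interior proximal and multiplier methods based on second order homogeneous kernels. *Mathematics of Operations Research*, 24:645–668, 1999.

A. Ben-Tal and M. Zibulevsky. Penalty/barrier multiplier methods for convex programming problems. *SIAM Journal on Optimization*, 7:347–366, 1997.

P. L. Combettes and B. C. Vũ. Variable metric quasi-Fejér monotonicity. *Nonlinear Analysis*, 78:17–31, 2013.

A. R. Conn, N. Gould and Ph. L. Toint. A globally convergent Lagrangian barrier algorithm for optimization with general inequality constraints and simple bounds. *Mathematics of Computation*, 66:261–288, 1997.

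A. Daniilidis, G. David, E. Durand-Cartagena and A. Lemenant. Rectifiability of self-contracted curves in the Euclidean space and applications. *Journal of Geometric Analysis*, 25:1211–1239, 2015.

A. Daniilidis, R. Deville and E. Durand-Cartagena. Metric and geometric relaxations of self-contracted curves. *Journal of Optimization Theory and Applications*, 182:81–109, 2019.

A. N. Iusem, B. F. Svaiter and M. Teboulle. Entropy-like proximal methods in convex programming. *Mathematics of Operations Research*, 19:790–814, 1994.

P. Manselli and C. Pucci. Maximum length of steepest descent curves for quasi-convex functions. *Geometriae Dedicata*, 38:211–227, 1991.

R. Polyak. Modified barrier functions (theory and methods). *Mathematical Programming*, 54:177–222, 1992.

R. Polyak and M. Teboulle. Nonlinear rescaling and proximal-like methods in convex optimization. *Mathematical Programming*, 76:265–284, 1997.

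R. T. Rockafellar. Augmented Lagrangians and applications of the proximal point algorithm in convex programming. *Mathematics of Operations Research*, 1:97–116, 1976.

P. J. S. Silva, J. Eckstein and C. Humes. Rescaling and stepsize selection in proximal methods using separable generalized distances. *SIAM Journal on Optimization*, 12:238–261, 2001.

E. Stepanov and Y. Teplitskaya. Self-contracted curves have finite length. *Journal of the London Mathematical Society*, 96:455–481, 2017.

P. Tseng and D. P. Bertsekas. On the convergence of the exponential multiplier method for convex programming. *Mathematical Programming*, 60:1–19, 1993.
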